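# Generative Circuits Have No Normal Form: A Depth Hierarchy for Flow Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative circuits combine pre-trained models through unions (mixtures) and intersections (normalized geometric means). Their Boolean counterparts can always be rewritten in depth two if size is unrestricted. We show that no fixed depth suffices for generative circuits, even approximately. For every $d\ge1$ and $\varepsilon>0$, there are five priors and a circuit of depth $d+1$ whose output is at total variation distance at least $1-\varepsilon$ from the output of every circuit of depth $d$, whatever its size, fan-in and weights. The proof removes one layer at a time while tracking a Bregman cost on targets built along the moment curve. With two priors, by contrast, a union of intersections always approximates the output within a universal factor. With three priors this already fails.

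## 1 Introduction

De Santi, Franke, Hsieh and Krause (2026) express the merging of flow models through operators on their densities. They compose a union and an intersection operator into *generative circuits*, such as $(\pi_1\wedge\pi_2)\vee(\pi_3\wedge\pi_4)$, and implement each gate by a fine-tuning run. Gates in one layer can be trained in parallel, while each layer must wait for the previous one. Depth therefore counts sequential rounds of merging.

In Boolean logic two rounds suffice, since every monotone formula is an OR of ANDs. The density operators do not obey the distributive law. However, a shallow circuit could try to compensate by using many more gates, with weights tuned to the given priors. This raises the question:

> *Can every generative circuit be approximated by one of bounded depth, if size and weights are free?*

**Our approach.** On log-densities, an intersection is an average and a union is a soft maximum at a fixed temperature. A union that selects among many inputs pays for this in entropy. We construct targets with small entropy, so that one input of any approximating union must reproduce a fixed fraction of the target. We also make the targets rigid, so that one input of any approximating intersection must reproduce a rescaled copy. Alternating these two arguments removes every layer of a shallow circuit.

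**Our contributions.**

- A separation of depth $d+1$ from depth $d$ for every $d$, with five priors, nearly maximal total variation, and no size restriction (Theorem 3.1).
- A proof that unions of intersections approximate all circuits within a universal factor exactly when there are at most two priors (Propositions 3.2 and 3.3).
- A layer-removal method that applies to soft maxima of unbounded fan-in (Secs. 4 and 5).

## 2 Background and Notation

**Generative circuits.** The priors are strictly positive probability distributions on a finite set $\mathcal X$. For a probability vector $\alpha$ of any finite length, the gates are

$$
\mathcal O_\vee(q_1,\dots,q_n)=\sum_j\alpha_jq_j,\qquad \mathcal O_\wedge(q_1,\dots,q_n)\propto\prod_jq_j^{\alpha_j}.
$$

These minimize $\sum_j\alpha_jD_{KL}(q_j\|q)$ and $\sum_j\alpha_jD_{KL}(q\|q_j)$ respectively, which is how De Santi et al. define them. Rescaling $\alpha$ does not change the minimizers, so $\sum_j\alpha_j=1$ is no restriction.

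A *circuit* is a finite acyclic network of such gates whose inputs are priors. Its *depth* is the largest number of gates on a path. We write $\mathrm{TV}(p,q)=1-\sum_x\min\{p(x),q(x)\}$.

Replacing the points of $\mathcal X$ by smooth bumps with disjoint supports commutes with both gates and preserves TV. Our lower bounds thus also hold for smooth densities on $\mathbb R$.

**Averages and soft maxima.** For a positive probability vector $w$, we call $\sum_jw_jg_j$ an *average* and $\log\sum_jw_je^{g_j}$ a *soft maximum* of the functions $g_j$. The Bregman divergence of a smooth convex function $g$ is

$$
B_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle\ge0 .
$$

## 3 A Depth Hierarchy for Density Operators

> **Theorem 3.1 (No normal form).** Let $d\ge1$ and $\varepsilon\in(0,1)$. There are five priors and a circuit of depth $d+1$ over them whose output $p^*$ satisfies
> $$\mathrm{TV}(p^*,q)\ge1-\varepsilon$$
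> for the output $q$ of every circuit of depth at most $d$ over the same priors.

The unions in the deep circuit have fan-in $7$, except that for odd $d$ the output gate has fan-in $\lceil36/\varepsilon\rceil$. The next two results locate the point at which the disjunctive normal form breaks down. They are proved in Apx. C.

**Proposition 3.2 (Two priors).** For the output $p^*$ of any circuit over two priors, there is a union of intersections $q$ of these priors with $\max(q/p^*)\le9\min(q/p^*)$. In particular, $\mathrm{TV}(p^*,q)\le1/2$.

**Proposition 3.3 (Three priors).** For $\varepsilon\in(0,1)$, there are three priors on $O(\varepsilon^{-4})$ points and a depth-three circuit with $O(\varepsilon^{-4})$ gates whose output is at distance at least $1-\varepsilon$ from every union of intersections of the priors.

**Remark.** The priors in Theorem 3.1 must depend on $d$. For fixed priors, the set of all outputs is totally bounded, and a finite $\varepsilon$-net of it uses bounded depth.

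**Remark.** It matters that intersections are KL barycenters. With arbitrary positive exponents, three layers could compute $T\log\sum_je^{\ell_j/T}$ for any $T>0$, where the $\ell_j$ are affine in the log-priors. Taking the $\ell_j$ to be tangent planes and letting $T\to0$ would approximate every circuit, as in Calafiore et al. (2018).

## 4 Hard Targets via Chains on the Moment Curve

**Passing to log-densities.** Let $\mathcal X\subset\mathbb R^4$ be finite, let $\nu:\mathcal X\to(0,\infty)$, and write $q_g\propto\nu e^g$. The five priors are $q_{\langle u_i,\cdot\rangle}$, where $u_0=0$ and $u_i=e_1+\dots+e_i$ for $i=1,\dots,4$. We choose $\mathcal X$ and $\nu$ at the very end.

An intersection of the $q_{g_j}$ averages the $g_j$. A union takes their soft maximum, with weights $w_j\propto\alpha_j/\sum_x\nu(x)e^{g_j(x)}$. Every $w$ arises from some $\alpha$.

**Approximants.** Let $\mathcal C_0(K)$ consist of the soft maxima of at most five linear functions with slopes of norm at most $K$. For $d\ge1$, let $\mathcal C_d(K)$ consist of the averages ($d$ odd) or the soft maxima ($d$ even) of members of $\mathcal C_{d-1}(K)$. All these functions are smooth, convex and $K$-Lipschitz, and they vanish at $0$.

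**Targets.** Put $\gamma(s)=(1,s,s^2,s^3)$ and $Z=\operatorname{conv}(\{0\}\cup\gamma([0,1]))$. Then $Z\subset\operatorname{conv}\{u_i\}=\{z:1\ge z_1\ge\dots\ge z_4\ge0\}$. Define:

- $\mathcal T_0$, the linear functions with slope in $Z$;
- $\mathcal U_k^M$, the pointwise maxima of $M$ members of $\mathcal T_k$;
- $\mathcal T_{k+1}$, the averages of members of $\mathcal U_k^7$.

These functions are continuous and positively homogeneous. The family $\mathcal T_k$ is convex and contains $\mathcal T_0$. It is preserved by $H\mapsto H\circ L^\top$ whenever $L$ is linear and $LZ\subset Z$.

**Lemma 4.1 (Circuits as functions).**

1. A circuit of depth at most $d$ outputs $q_g$ for some $g\in\mathcal C_d(2)$.
2. For $H\in\mathcal T_k$, there is $G$ with $G(0)=0$ and $H-C\le G\le H$, where $C=k\log7$, such that a circuit of depth $2k+1$ outputs $q_G$ for every $\mathcal X,\nu$. For $H\in\mathcal U_k^M$, the same holds with depth $2k+2$ and $C=k\log7+\log M$.

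*Proof.* Part 1 is clear for $d\le1$. For $d\ge2$, the inputs of the output gate lie in $\mathcal C_{d-1}(2)$ by induction. One of the two operations preserves this class, and the other maps it into $\mathcal C_d(2)\supset\mathcal C_{d-1}(2)$. For part 2, members of $\mathcal T_0$ are intersections of priors. Replace each maximum by a soft maximum with uniform weights. ∎

**Chains.** We identify $y\in\mathbb R^4$ with the cubic $y(s)=\langle y,\gamma(s)\rangle$. A cubic is *admissible* if it is nonnegative on $(-\infty,0]$ and nonpositive on $[1,\infty)$.

A *chain* $\Gamma=(m,V,H,\lambda)$ consists of the following data.

1. A finitely supported probability measure $m$ on $(0,1)$, and a finite nonempty set of *cuts* $V\subset(0,1)\setminus\operatorname{supp}m$. For $\tau\in[0,1]$, put $v_\tau=\int_{[0,\tau)}\gamma\,dm$.
2. A function $H:\mathbb R^4\to\mathbb R$ satisfying
$$
\langle v_\tau,y\rangle\le H(y)\le\int y_+\,dm\qquad\text{for all }y\text{ and all }\tau\in V\cup\{0,1\}.\tag{1}
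$$
The *slack* of $y$ at $\tau$ is $S(y,\tau)=H(y)-\langle v_\tau,y\rangle$.
3. For each cut $\tau$, a finite nonnegative measure $\lambda_\tau$ supported on finitely many admissible cubics, called *tests*, with $\int S(y,\tau)\,d\lambda_\tau(y)\le1$.

For $\tau\in V\cup\{0,1\}$, the bounds (1) give

$$
S(y,\tau)=0\quad\text{if }y\ge0\text{ at the atoms left of }\tau\text{ and }y\le0\text{ at the atoms right of }\tau.\tag{2}
$$

An admissible cubic with zero slack at $\tau$ is *tight* at $\tau$. By (2), all cubics near $z_\tau(s)=(\tau-s)(1+s^2)$ are tight at the cut $\tau$. Adding tight cubics to $\lambda_\tau$, with arbitrarily large weights, gives another chain, which we call a *refinement*.

**Definition 4.2 (Fitting).** A smooth convex $g$ with $g(0)=0$ *$(K,\eta)$-fits* $\Gamma$ on $A\subset V$ if there are data $R\ge1/\eta$, $a\in[1/K,K]$, $t\in\mathbb R^4$ and points $x_\tau\in\mathbb R^4$ such that, for every $\tau\in A$,

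$$
|\nabla g(x_\tau)-av_\tau-t|\le\eta,
$$

$$
\operatorname{cost}_g(\tau):=B_g(0,x_\tau)+\frac1R\int B_g(Ry,x_\tau)\,d\lambda_\tau(y)\le K .
$$

The first condition says that the gradients of $g$ reproduce a rescaled copy of the points $v_\tau$. In the cost, the first term measures the entropy spent by unions. The second term limits how far $g$ rises above its tangent planes in the test directions.

**Definition 4.3 (Hardness).** A family $\mathcal H$ is *$(d,\delta)$-hard* if, for every $K\ge1$, there are a chain with $H\in\mathcal H$ and an $\eta>0$ such that no $g\in\mathcal C_d(K)$ $(K,\eta)$-fits the chain on a set of at least $\delta|V|$ cuts.

## 5 Guarantees via Layer Removal

The following four lemmas are proved in Apx. B, using tools from Apx. A.

**Lemma 5.1 (Squaring).** If $\mathcal T_k$ is $(d,\delta)$-hard, then it is $(d,\delta^2)$-hard.

**Lemma 5.2 (Union layer).** Let $k\ge1$. If $\mathcal T_k$ is $(2k-1,\delta)$-hard for all $\delta>0$, then it is $(2k,\delta)$-hard for all $\delta>0$.

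**Lemma 5.3 (Intersection layer).** Let $M\ge7$. Suppose that $k=0$, or that $\mathcal T_k$ is $(2k,\delta)$-hard for all $\delta>0$. Then $\mathcal U_k^M$ is $(2k+1,6/M)$-hard.

**Lemma 5.4 (From hardness to total variation).** Let $\mathcal H=\mathcal T_k$ and $d=2k$, or let $\mathcal H=\mathcal U_k^M$ and $d=2k+1$. If $\mathcal H$ is $(d,\varepsilon/6)$-hard, then the conclusion of Theorem 3.1 holds for $d$ and $\varepsilon$.

*Proof of Theorem 3.1.* Suppose the hypothesis of Lemma 5.3 holds for $k$, as it does for $k=0$. Then $\mathcal T_{k+1}\supset\mathcal U_k^7$ is $(2k+1,6/7)$-hard. Repeated use of Lemma 5.1 makes it $(2k+1,\delta)$-hard for all $\delta>0$. Lemma 5.2 then gives the hypothesis of Lemma 5.3 for $k+1$.

Hence $\mathcal T_k$ is $(2k,\varepsilon/6)$-hard for all $k\ge1$, and $\mathcal U_k^{\lceil36/\varepsilon\rceil}$ is $(2k+1,\varepsilon/6)$-hard for all $k\ge0$. Lemma 5.4 concludes the proof. ∎

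## 6 Related Work

**Model merging and composition.** The circuits studied here are those of De Santi et al. (2026), who give an algorithm for the gates and do not study depth. The gates themselves are the classical linear and logarithmic opinion pools (Genest and Zidek, 1986). Du et al. (2023) and Alesiani et al. (2026) study how to sample from logical compositions of diffusion models. We know of no earlier lower bound on the number of alternations between the two pools.

**Depth of polytopes.** The closest mathematical results concern polytopes built from Minkowski sums and convex hulls of *pairs*. Valerdi (2024) proves that cyclic polytopes in dimension four require unbounded depth, and Bakaev et al. (2025a) obtain unbounded depth in dimension three. Bakaev et al. (2025b) and Bakaev and Yehudayoff (2026) prove inapproximability results for simplices.

From this literature we take the use of the moment curve, together with the rigidity of connected triangles, which goes back to Shephard (1963). Those lower bounds rely on bounded fan-in, since one unrestricted convex hull produces any polytope. Here fan-in is unrestricted. The entropy term in the cost and the amplification in Lemma 5.1 take the place of a fan-in bound.

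**Other depth separations.** Hierarchies for Boolean circuits (Håstad, 1986) and ReLU networks (Telgarsky, 2016; Safran, 2026) bound the size of the shallow model from below. The separation of Xiao and Jia (2026) for softmax choice circuits allows any width and bounds a parameter norm from below. In those models a shallow circuit succeeds given enough resources. In Theorem 3.1 it never does.

**Log-convex functions.** Approximating a log-convex function of one variable by a positive sum of powers, up to a constant factor, is classical (Erdős and Kővári, 1956; Abakumov and Doubtsov, 2013). Proposition 3.2 adapts the tangent-line construction from that literature.

## 7 Conclusion

With five priors, every additional round of merging produces distributions that are almost disjoint from everything available in fewer rounds, so width cannot replace depth. The result concerns exact union and intersection gates, without reward or Wasserstein terms.

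Two questions remain open. We do not know whether some fixed depth gives a constant-factor approximation for three or four priors. We also have no useful bound on the size of $\mathcal X$ or on the density ratios in Theorem 3.1.

## Appendix A: Passing a Fit Through a Gate

Throughout this appendix, the functions $g_j$ are smooth and convex, with $g_j(0)=0$.

### A.1 Soft maxima

**Lemma A.1.** Let $K\ge1$, $K'=4(K+1)$ and $\theta=e^{-K'}/2$. For every chain $\Gamma$ and $\eta'>0$, there are a refinement $\Gamma^+$ and an $\eta>0$ with the following property.

Suppose $g=\log\sum_jw_je^{g_j}$ $(K,\eta)$-fits $\Gamma^+$ on $A$. Then, for each $\tau\in A$, the indices $j$ for which $g_j$ $(K',\eta')$-fits $\Gamma$ on $\{\tau\}$, with the same data $R,a,t,x_\tau$, have total $w$-weight at least $\theta$.

*Proof.* For each cut $\tau$, add to $\lambda_\tau$ a basis of $\mathbb R^4$ consisting of cubics tight at $\tau$, each with weight $N$. Fix $\tau\in A$ and put $x=x_\tau$. Let $\pi_j(y)=w_je^{g_j(y)-g(y)}$, so that $\pi(0)=w$. Write $\mathbb E$ for expectation over $j\sim\pi=\pi(x)$. Then $\nabla g(x)=\mathbb E\,\nabla g_j(x)$, and expanding the definitions gives

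$$
B_g(y,x)=D_{KL}(\pi\,\|\,\pi(y))+\mathbb E\,B_{g_j}(y,x).
$$

**Step 1: cost.** This identity gives $D_{KL}(\pi\|w)+\mathbb E\operatorname{cost}_{g_j}(\tau)\le K$. Since $\mathbb E\log_+(w_j/\pi_j)\le\sum_jw_j=1$, we obtain

$$
\mathbb E\big[\log_+(\pi_j/w_j)+\operatorname{cost}_{g_j}(\tau)\big]\le K+1 .
$$

By Markov's inequality, with $\pi$-probability at least $3/4$ we have both $\pi_j\le e^{K'}w_j$ and $\operatorname{cost}_{g_j}(\tau)\le K'$. The cost for $\Gamma$ is at most the cost for $\Gamma^+$.

**Step 2: gradients.** Put $D_j=\nabla g_j(x)-\nabla g(x)$ and $X_j=\langle D_j,y-x\rangle$. Then $\mathbb EX_j=0$, and convexity of the $g_j$ gives $\mathbb Ee^{X_j}\le e^{B_g(y,x)}$. By Jensen's inequality,

$$
\mathbb E|X_j|=2\,\mathbb E(X_j)_+\le2\,\mathbb E\log(1+e^{X_j})\le2B_g(y,x)+2 .
$$

Apply this at $0$ and at $Ry$, where $y$ is one of the added basis vectors, and subtract. Since $B_g(Ry,x)\le KR/N$ and $B_g(0,x)\le K$,

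$$
\mathbb E|\langle D_j,y\rangle|\le2K/N+(2K+4)\eta .
$$

For large $N$ and small $\eta\le\eta'/2$, depending only on $K$, $\Gamma$ and $\eta'$, this gives $\mathbb E|D_j|\le\eta'/8$. Hence $|D_j|\le\eta'/2$ with probability at least $3/4$.

The conclusions of both steps hold on a set of $\pi$-weight at least $1/2$. This set has $w$-weight at least $\theta$. ∎

### A.2 Averages

A chain is *$M$-braced* if its cuts are divided into $M$ groups of equal size such that, for all cuts $\sigma<\tau$ in different groups,

- $m((\sigma,\tau))\ge1/(2M)$, and
- the cubics tight at both $\sigma$ and $\tau$ span $(v_\tau-v_\sigma)^\perp$.

The number $m((\sigma,\tau))$ is the first coordinate of $v_\tau-v_\sigma$. Refinement preserves bracing.

**Lemma A.2.** Let $K\ge1$ and $K'=480K^3M$. For every $M$-braced chain $\Gamma$ and $\eta'>0$, there are a refinement $\Gamma^+$ and an $\eta>0$ with the following property.

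Suppose the $g_j$ are $K$-Lipschitz, and $g=\sum_jw_jg_j$ $(K,\eta)$-fits $\Gamma^+$ on a set $A$ that meets at least three groups. Then, for every nonempty $A_0\subset A$, some $g_j$ $(K',\eta')$-fits $\Gamma$ on at least nine tenths of $A_0$.

*Proof.* A *cross pair* is a pair of cuts in different groups. For each cross pair, choose a basis $Y_{\sigma\tau}$ of $(v_\tau-v_\sigma)^\perp$ consisting of cubics tight at both cuts. Add it to $\lambda_\sigma$ and to $\lambda_\tau$ with weight $N$.

**Step 1: rigidity.** For $\Phi\in(\mathbb R^4)^A$, define the seminorm

$$
\mathcal N(\Phi)=\sum_{\text{cross pairs in }A}\ \sum_{y\in Y_{\sigma\tau}}|\langle\Phi_\tau-\Phi_\sigma,y\rangle| .
$$

If $\mathcal N(\Phi)=0$, then $\Phi_\tau-\Phi_\sigma=a_{\sigma\tau}(v_\tau-v_\sigma)$ for scalars $a_{\sigma\tau}$.

Let $\sigma<\tau<\omega$ lie in three different groups. The vectors $v_\tau-v_\sigma$ and $v_\omega-v_\tau$ are linearly independent, because the ratios of their second to their first coordinates lie in $(\sigma,\tau)$ and $(\tau,\omega)$ respectively. Hence $a_{\sigma\tau}=a_{\tau\omega}=a_{\sigma\omega}$.

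In a complete multipartite graph with at least three parts, any two edges are linked by a sequence of triangles in which consecutive triangles share an edge. So all the scalars agree, and $\Phi_\tau=av_\tau+t$ on $A$ for some $a,t$.

Now fix a cross pair $\sigma_0<\tau_0$ in $A$. For general $\Phi$, define

$$
a(\Phi)=\frac{(\Phi_{\tau_0}-\Phi_{\sigma_0})_1}{m((\sigma_0,\tau_0))},\qquad t(\Phi)=\Phi_{\sigma_0}-a(\Phi)v_{\sigma_0}.
$$

The linear map $\Phi\mapsto(\Phi_\tau-a(\Phi)v_\tau-t(\Phi))_{\tau\in A}$ vanishes on the kernel of $\mathcal N$. Therefore

$$
\operatorname{err}(\Phi):=\max_{\tau\in A}|\Phi_\tau-a(\Phi)v_\tau-t(\Phi)|\le C_\Gamma\,\mathcal N(\Phi).
$$

One constant $C_\Gamma$, independent of $N$, works for the finitely many choices of $A,\sigma_0,\tau_0$.

**Step 2: errors.** Put $\Phi^j_\tau=\nabla g_j(x_\tau)$. Then

$$
R\langle\Phi^j_\tau-\Phi^j_\sigma,y\rangle=B_{g_j}(Ry,x_\sigma)-B_{g_j}(Ry,x_\tau)+B_{g_j}(0,x_\tau)-B_{g_j}(0,x_\sigma).
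$$

The divergences are nonnegative and $B_g=\sum_jw_jB_{g_j}$. So, for $y\in Y_{\sigma\tau}$,

$$
\sum_jw_j|\langle\Phi^j_\tau-\Phi^j_\sigma,y\rangle|\le2K/N+2K\eta .
$$

Put $\beta=1/(16K^2M)$. Choose $N$ large and $\eta\le\min\{\eta',1/(8KM)\}$ small, depending only on $K$, $\Gamma$ and $\eta'$. By Step 1 and Markov's inequality, the indices with $\operatorname{err}(\Phi^j)>\eta'$ then have weight at most $\beta/3$.

**Step 3: scale and cost.** The Lipschitz bound gives $a(\Phi^j)\le4KM$. The fit of $g$ gives

$$
\sum_jw_j\,a(\Phi^j)\ge1/K-4M\eta\ge1/(2K).
$$

Hence the indices with $a(\Phi^j)\ge1/(4K)$ have weight at least $\beta$.

The cost of $g$ is the $w$-average of the costs of the $g_j$. So the indices whose mean cost over $A_0$ exceeds $3K/\beta$ have weight at most $\beta/3$.

Some $j$ therefore has $a(\Phi^j)\in[1/(4K),4KM]$, error at most $\eta'$, and mean cost over $A_0$ at most $3K/\beta$. Its cost is at most $30K/\beta=K'$ on at least nine tenths of $A_0$. ∎

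### A.3 Planting one chain inside another

Let $I\subset(0,1)$ be a closed interval of positive length, and let $\kappa>0$. Let $\iota$ be the increasing affine map with $\iota([0,1])=I$, and let $P$ be the invertible matrix with $P\gamma(s)=\kappa\gamma(\iota(s))$. Thus $(P^\top y)(s)=\kappa\,y(\iota(s))$.

The copy of a chain $\Gamma'$ *planted in $I$ with mass $\kappa$* has measure $\kappa\,\iota_\#m'$, cuts $\iota(V')$ and function $H'\circ P^\top$. Its tests are the cubics $P^{-\top}y'$, with the weights of the original tests $y'$. Three facts follow directly:

- The copy satisfies (1) with respect to its own measure.
- Its tests are nonnegative left of $I$ and nonpositive right of $I$, so they are admissible.
- If $H'\in\mathcal T_k$, then $H'\circ P^\top\in\kappa\mathcal T_k$, because $P/\kappa$ maps $Z$ into $Z$.

**Lemma A.3.** Suppose that the measure and cuts of a chain $\Gamma$ agree on $I$ with a planted copy of $\Gamma'$. Suppose also that, at these cuts, $\Gamma$ includes the planted tests with at least one third of their weights. Put $b=\max\{3,\|P^{-1}\|\}$.

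If $g\in\mathcal C_d(K)$ $(K,\eta)$-fits $\Gamma$ on $\iota(A')$, then $g'=g\circ P^{-\top}$ lies in $\mathcal C_d(bK)$ and $(bK,b\eta)$-fits $\Gamma'$ on $A'$.

*Proof.* The substitution multiplies all slopes by $P^{-1}$. We have $v_{\iota(\tau')}=o+Pv'_{\tau'}$ for a fixed vector $o$. At $x'=P^\top x$, we have $\nabla g'(x')=P^{-1}\nabla g(x)$ and $B_{g'}(y',x')=B_g(P^{-\top}y',x)$. Keep $R$ and $a$, and replace $t$ by $P^{-1}(t+ao)$. ∎

The constant $b$ depends only on $I$ and $\kappa$. We can therefore choose $\Gamma'$ after $b$ is known.

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 5.1

**Step 1: construction.** Given $K$, let $\Gamma=(m,V,H,\lambda)$ and $\eta_1$ witness $(d,\delta)$-hardness for $3K$. Choose disjoint closed intervals $I_\tau\subset(0,1)$ around its cuts, containing no atom of $m$. Choose $\rho\in(0,1/2]$ such that

$$
2K\rho\le\eta_1/2,\qquad \rho\int\max_{[0,1]}|y|\ d\lambda_\tau(y)\le1\quad\text{for all }\tau\in V .
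$$

Let $P_\tau$ be the planting matrix for $I_\tau$ and mass $\rho/|V|$. Let $b$ be the largest of the corresponding constants from Lemma A.3. Now let $\Gamma'$ and $\eta_2$ witness $(d,\delta)$-hardness for $bK$.

Plant a copy of $\Gamma'$ in each $I_\tau$. The measure of the new chain $\widetilde\Gamma$ is $(1-\rho)m$ plus the planted measures. Its cuts are the planted cuts, and its function is

$$
\widetilde H=(1-\rho)H+\sum_{\tau\in V}H'\circ P_\tau^\top\ \in\ \mathcal T_k .
$$

Condition (1) follows by summing its instances for the pieces.

At a cut in $I_\tau$, use the tests $\lambda_\tau$ and the planted tests, each with one third of their weights. A test $y$ of the first kind has slack at most $S(y,\tau)+\rho\max_{[0,1]}|y|$. A planted test has the same slack as in $\Gamma'$, since every other summand contributes zero slack by (2). The total weighted slack is at most $(1+1+1)/3$, so $\widetilde\Gamma$ is a chain.

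**Step 2: hardness.** Put $\eta=\min\{\eta_1/2,\eta_2/b\}$. Suppose $g\in\mathcal C_d(K)$ $(K,\eta)$-fits $\widetilde\Gamma$ on a set $A$ with $|A|\ge\delta^2|V||V'|$.

If some $I_\tau$ contains at least $\delta|V'|$ cuts of $A$, then Lemma A.3 contradicts the choice of $\Gamma'$.

Otherwise $A$ meets at least $\delta|V|$ of the intervals. Select one cut of $A$ in each of them. For a cut $\sigma\in I_\tau$, the point $\tilde v_\sigma$ lies within $2\rho$ of $(1-\rho)v_\tau$, because $|\gamma|\le2$ on $[0,1]$. Hence $g$ $(3K,\eta_1)$-fits $\Gamma$ on at least $\delta|V|$ cuts, with scale $a(1-\rho)$. This contradicts the choice of $\Gamma$. ∎

### B.2 Proof of Lemma 5.2

Given $K$ and $\delta$, take $K'$ and $\theta$ from Lemma A.1. Let $\Gamma,\eta'$ witness $(2k-1,\theta\delta)$-hardness for $K'$, and take $\Gamma^+,\eta$ from Lemma A.1.

Suppose $g\in\mathcal C_{2k}(K)$ $(K,\eta)$-fits $\Gamma^+$ on at least $\delta|V|$ cuts. Averaging the conclusion of Lemma A.1 over these cuts, we find one input $g_j\in\mathcal C_{2k-1}(K')$ that $(K',\eta')$-fits $\Gamma$ on at least $\theta\delta|V|$ cuts. This is a contradiction. ∎

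### B.3 Proof of Lemma 5.3

**Step 1: construction.** Put $\tau_i=i/(M+1)$ for $i=1,\dots,M$. Let $m_0$ be the uniform distribution on the $M-1$ midpoints of consecutive $\tau_i$.

For $k\ge1$, take a small $\rho>0$ and a chain $\Gamma'$ with $H'\in\mathcal T_k$. Plant $\Gamma'$ with mass $\rho/M$ in each $I_i=[\tau_i-\rho,\tau_i+\rho]$, with matrix $P_i$. Let $m$ be $(1-\rho)m_0$ plus the planted measures. Use the planted cuts and the planted tests. The cuts in $I_i$ form group $i$.

Let $o_i$ be the integral of $\gamma$ against the part of $m$ left of $I_i$, and put

$$
F_i(y)=\langle o_i,y\rangle+H'(P_i^\top y),\qquad H=\max_iF_i .
$$

For $k=0$, take $\rho=0$, the cuts $\tau_1,\dots,\tau_M$, no tests, and $F_i(y)=\langle o_i,y\rangle$.

Since $o_i\in(1-\rho/M)Z$, each $F_i$ lies in $\mathcal T_k$, so $H\in\mathcal U_k^M$. Condition (1) follows from its instances for the copies, using $F_1$ for $\tau=0$ and $F_M$ for $\tau=1$.

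A test planted in $I_i$ is nonnegative left of $I_i$ and nonpositive right of it. By (1), $F_i$ attains the maximum at such a test, so its slack is the same as in $\Gamma'$. We have thus defined a chain $\Gamma$.

**Step 2: bracing.** We claim that $\Gamma$ is $M$-braced once $\rho$ is small enough *in terms of $M$ alone*. The mass condition holds because $(1-\rho)/(M-1)\ge1/(2M)$.

Take cuts $\sigma\in I_i$ and $\tau\in I_j$ with $i<j$. Let $\zeta$ be the mean of $s$ under the measure $(s-\sigma)(\tau-s)\,dm(s)$ on $(\sigma,\tau)$, normalized to mass one. Put

$$
y(s)=(s-\sigma)(s-\zeta)(\tau-s).
$$

This cubic has sign pattern $+,-,+,-$. The choice of $\zeta$ gives $\langle v_\tau-v_\sigma,y\rangle=0$.

As $\rho\to0$, uniformly over $\Gamma'$ and the two cuts, $y$ tends to a cubic $y_0$ with roots $\tau_i<\zeta_0<\tau_j$. Likewise $F_l(y)$ tends to $\int_{[0,\tau_l)}y_0\,dm_0$. These limits agree for $l=i$ and $l=j$. They are strictly smaller for every other $l$:

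- If $l<i$, then $y_0>0$ at the atoms in $(\tau_l,\tau_i)$.
- If $l>j$, then $y_0<0$ at the atoms in $(\tau_j,\tau_l)$.
- If $i<l<j$, then either $y_0<0$ at all atoms in $(\tau_i,\tau_l)$, or $y_0>0$ at all atoms in $(\tau_l,\tau_j)$.

Each of these intervals contains an atom of $m_0$.

So, for small $\rho$, the root $\zeta$ lies strictly between $I_i$ and $I_j$, and $F_l(y)<\min\{F_i(y),F_j(y)\}$ for all $l\ne i,j$. Applying (2) within the two copies gives $F_i(y)=\langle v_\sigma,y\rangle$ and $F_j(y)=\langle v_\tau,y\rangle$.

These strict inequalities, the signs at the atoms in $I_i\cup I_j$, and admissibility all persist under small perturbations of $y$. Hence a neighborhood of $y$ in $(v_\tau-v_\sigma)^\perp$ is tight at both cuts. This proves the claim, including the case $k=0$. Fix such a $\rho$.

**Step 3: hardness for $k\ge1$.** Given $K$, take $K'$ from Lemma A.2. Let $b$ be the largest constant from Lemma A.3 for the matrices $P_i$. Choose $\Gamma',\eta''$ witnessing $(2k,5/M)$-hardness for $bK'$. Apply Lemma A.2 to the resulting $\Gamma$ with $\eta'=\eta''/b$, obtaining $\Gamma^+$ and $\eta$.

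Suppose $g\in\mathcal C_{2k+1}(K)$ $(K,\eta)$-fits $\Gamma^+$ on a set $A$ containing at least a fraction $6/M$ of the cuts. Then $A$ meets at least six groups. Its intersection $A_0$ with some group contains at least a fraction $6/M$ of that group.

By Lemma A.2, some $g_j\in\mathcal C_{2k}(K')$ $(K',\eta')$-fits $\Gamma$ on at least a fraction $5/M$ of that group. Lemma A.3 now contradicts the choice of $\Gamma'$.

**Step 4: hardness for $k=0$.** Take $K'$ from Lemma A.2 and put $\eta''=1/(5MK')$. Refine $\Gamma$ first by Lemma A.1, with constant $K'$ and target accuracy $\eta''$. Refine the result by Lemma A.2, with the accuracy just obtained as its target.

Suppose $g\in\mathcal C_1(K)$ fits the final chain on six cuts. By Lemma A.2, some $g_j\in\mathcal C_0(K)$ fits the intermediate chain on nine tenths of them, hence on all six, with a scale $a\ge1/K'$.

By Lemma A.1, each of the six points $av_\tau+t$ lies within $\eta''$ of one of the at most five slopes in $g_j$. Two of the points are therefore within $2\eta''$ of each other. But their distance is at least $1/(2MK')>2\eta''$, a contradiction. ∎

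### B.4 Proof of Lemma 5.4

**Step 1: the priors.** Put $\xi=\varepsilon/6$. Let $C$ be the constant from Lemma 4.1, which depends only on $\mathcal H$, and set

$$
K=2C+5\log(1/\xi)+2 .
$$

Let $\Gamma,\eta$ witness $(d,\xi)$-hardness for $K$. Let $G$ correspond to its function $H$ as in Lemma 4.1.

Choose $h>0$ such that all cubics $z_\tau\pm he_i$ are tight at $\tau$, for every cut $\tau$. Let $Y$ consist of these cubics and all tests of $\Gamma$. For a large $R$, put $x_\tau=Rz_\tau$ and

$$
p^*=\xi\,\delta_0+(1-3\xi)\operatorname{Unif}\{x_\tau\}_{\tau\in V}+\xi\operatorname{Unif}\{2x_\tau\}_{\tau\in V}+\xi\operatorname{Unif}(RY).
$$

Let $\mathcal X$ be the support of $p^*$, and let $\nu=p^*e^{-G}$. Then $p^*=q_G$ is the output of a circuit of depth $d+1$.

**Step 2: matched cuts.** Let $q=q_g$ be the output of a circuit of depth at most $d$, with $g\in\mathcal C_d(2)\subset\mathcal C_d(K)$. Suppose that $\mathrm{TV}(p^*,q)<1-6\xi$.

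Write $r=q/p^*=e^{g-G+c}$. Since $\mathbb E_{p^*}r=1$, we have

$$
e^c=r(0)\le\frac1\xi,\qquad\frac1{|V|}\sum_\tau r(2x_\tau)\le\frac1\xi,\qquad r(Ry)\le\frac{|Y|}{\xi}\quad(y\in Y).
$$

Since $\mathbb E_{p^*}\min\{1,r\}>6\xi$, more than $2\xi|V|$ cuts satisfy $r(x_\tau)\ge\xi$. At most $\xi|V|$ cuts satisfy $r(2x_\tau)>\xi^{-2}$. Hence

$$
A=\{\tau\in V: r(x_\tau)\ge\xi,\ r(2x_\tau)\le\xi^{-2}\}
$$

has at least $\xi|V|$ elements.

**Step 3: $g$ fits on $A$.** Let $\tau\in A$. Homogeneity of $H$ gives $G(2x_\tau)-2G(x_\tau)\le2C$. By convexity of $g$,

$$
B_g(0,x_\tau)\le g(2x_\tau)-2g(x_\tau)\le2C+\log\frac{r(2x_\tau)}{r(x_\tau)^2}+c\le K-2 .
$$

Put $C'=C+\log(|Y|/\xi^2)$. For $y\in Y$, the bounds on $r$ and the identity $H(z_\tau)=\langle v_\tau,z_\tau\rangle$ give

$$
g(Ry)-g(x_\tau)\le R\langle v_\tau,y-z_\tau\rangle+R\,S(y,\tau)+C'.\tag{3}
$$

Taking $y=z_\tau\pm he_i$ in (3) and using convexity gives

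$$
|\nabla g(x_\tau)-v_\tau|\le\frac{2C'}{hR}.
$$

Combining this with (3) gives $B_g(Ry,x_\tau)\le R\,S(y,\tau)+C''$ for all $y\in Y$, where $C''$ does not depend on $R$ or $g$. Consequently

$$
\operatorname{cost}_g(\tau)\le K-1+C''\lambda_\tau(Y)/R .
$$

For $R$ large enough, independently of $g$, the function $g$ therefore $(K,\eta)$-fits $\Gamma$ on $A$, with $a=1$ and $t=0$. This contradicts the choice of $\Gamma$. ∎

## Appendix C: Proofs for Two and Three Priors

### C.1 Proof of Proposition 3.2

Let the priors be $p_0,p_1$, and put $s=\log(p_1/p_0)$. By induction over the gates, $p^*\propto p_0e^{g(s)}$ for a smooth convex $g$ with $0\le g'\le1$. Let $[t_0,T]$ contain the range of $s$.

**Step 1: tangents.** Given $t_j$, let $c_j$ be the largest point of $[t_j,T]$ whose tangent line $\ell_j$ satisfies $\ell_j(t_j)\ge g(t_j)-1$. Put $D_j=g-\ell_j\ge0$. Let $t_{j+1}$ be the largest point of $[c_j,T]$ at which $D_j\le1$. Stop when $t_{j+1}=T$.

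Every line except possibly the last has $D_j(t_j)=D_j(t_{j+1})=1$ and $D_j(c_j)=0$. Since $D_j$ is $1$-Lipschitz, the process terminates.

**Step 2: overlap.** Let $t\in[t_i,t_{i+1}]$. Then $D_i(t)\le1$ by convexity. If $i\ge1$, then $D_{i-1}(t)\ge1$.

For $l\le i-2$, the affine function $D_l-D_{l+1}$ vanishes at $t_{l+1}$ and is at least $1$ at $c_{l+1}$. So it is at least $1$ at $t$. Thus $D_j(t)\ge i-j$ for $j<i$. Symmetrically, $D_j(t)\ge j-i$ for every $j>i$ other than the last. Hence

$$
e^{-1}\le\sum_je^{-D_j(t)}\le2+\frac2{e-1}<\frac9e .
$$

Each $p_0e^{\ell_j(s)}$ is proportional to an intersection of the priors. So $q\propto p_0\sum_je^{\ell_j(s)}$ is the required union.

Finally, $r=q/p^*$ has mean one under $p^*$ and takes values in some interval $[b,9b]$. By convexity of $(r-1)_+$,

$$
\mathrm{TV}(p^*,q)=\mathbb E_{p^*}(r-1)_+\le\frac{(1-b)(9b-1)}{8b}\le\frac12 .\qquad∎
$$

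### C.2 Proof of Proposition 3.3

Work in $\mathbb R^2$, with priors $q_{\langle u,\cdot\rangle}$ for $u=(0,0),(1,0),(1,1)$. Put $\xi=\varepsilon/3$, $N=\lceil64/\xi^4\rceil$, $R=5N^2\log N$ and $s_l=(l-\frac12)/N$. The function

$$
G(x)=\frac1N\sum_{l=1}^N\log\frac{1+e^{\langle(1,s_l),x\rangle}}2
$$

is computed by a depth-three circuit with $O(N)$ gates.

For $\tau\in\{1/N,2/N,\dots,1\}$, put $x_\tau=R(\tau,-1)$. Since $N^{-1}\sum_l(\tau-s_l)_+=\tau^2/2$, we have

$$
G(x_\tau)\ge R\tau^2/2-\log2,\qquad G(2x_\tau)\le R\tau^2 .
$$

Set $p^*=\xi\delta_0+(1-2\xi)\operatorname{Unif}\{x_\tau\}+\xi\operatorname{Unif}\{2x_\tau\}$ and $\nu=p^*e^{-G}$, so that $p^*=q_G$.

For a union of intersections $q$, the ratio $r=q/p^*$ has the form $r(x)=\sum_jc_je^{\langle b_j,x\rangle-G(x)}$ with $c_j\ge0$. Put $f_j(\tau)=\langle b_j,x_\tau\rangle-R\tau^2/2$, and write $\mathbb E_\tau$ for the uniform average over $\tau$. From $\mathbb E_{p^*}r=1$ we get

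$$
\sum_jc_j\le1/\xi,\qquad\mathbb E_\tau\sum_jc_je^{2f_j(\tau)}\le1/\xi .
$$

For each $j$, at most two values of $\tau$ satisfy $|f_j(\tau)|\le\log N$. Indeed, at the middle one of any three grid points, $f_j$ exceeds its linear interpolant by at least $R/(2N^2)>2\log N$.

Apply Cauchy–Schwarz to these pairs $(j,\tau)$. For all other pairs, use $e^{f}\le(1+e^{2f})/N$. This gives

$$
\mathbb E_\tau\,r(x_\tau)\le2\,\mathbb E_\tau\sum_jc_je^{f_j(\tau)}\le\frac2\xi\left(\sqrt{\frac2N}+\frac2N\right)\le\frac8{\xi\sqrt N}\le\xi .
$$

Therefore $1-\mathrm{TV}(p^*,q)=\mathbb E_{p^*}\min\{1,r\}\le3\xi=\varepsilon$. ∎
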